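\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\tP}{\widetilde P}
\newcommand{\cX}{\mathcal X}

\title{The Hubbert peak in Cournot mean field games of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shape of aggregate production in the Gu\'eant--Lasry--Lions mean field game of oil extraction, with quadratic costs, growing demand and infinite horizon. Let $S$ be the survival function of the initial reserves, which have finite mean. Without noise and with CES demand, we prove that production has a single peak for all admissible parameters if and only if $1/S$ is convex. This is Myerson's regularity condition from auction theory. For linear demand the exact condition is convexity of $1/S^2$. Both conditions remain necessary at every level of geometric Brownian noise. For small noise, under an additional assumption that rules out waiting, the rise and decline persist outside a small window around the peak, until almost all of the resource has been extracted.
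\end{abstract}

\section{Introduction}
One of the first economic applications of mean field games (MFG) \cite{HCM,LL} was the oil market model of Gu\'eant, Lasry and Lions \cite{GLL1,GLL2}, a version of Hotelling's theory \cite{Hot} with heterogeneous producers. In simulations of this model, aggregate production rises, peaks once and declines, like the curve that Hubbert \cite{Hub} fitted to oil data. No such shape is imposed on the producers. The peak was computed in \cite{GLL1} and again by Camilli, Lauri\`ere and Tang \cite{CLT}. In this paper we determine which distributions of reserves guarantee it in the deterministic model, and we study its persistence under noise.

We first describe the model. The reserves of a producer who extracts at rate $q_t\ge0$ follow
\begin{equation}\label{state}
dX_t=-q_t\,dt+\sqrt2\,\sigma X_t\,dB_t,\qquad X_0\sim\mu,
\end{equation}
where $\sigma\geq0$, and must remain nonnegative. Extraction costs $\gamma q+\kappa q^2$ per unit time. Given the net price $p(t)$, that is, the price minus $\gamma$, the producer maximizes
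\begin{equation}\label{payoff}
J_p(q)=\Ex\int_0^\infty e^{-\lambda t}\big(p(t)q_t-\kappa q_t^2\big)\,dt .
\end{equation}
In equilibrium $p(t)=P(t,\psi(t))-\gamma$, where $\psi(t)=\Ex q_t$ is aggregate production and $P$ is the inverse demand. Formally, this leads to the following system for $t,x>0$:
\begin{equation}\label{MFG}
\left\{\begin{aligned}
&\partial_tu+\sigma^2x^2\partial^2_{xx}u-\lambda u+\kappa (q^*)^2=0, && u(t,0)=0,\\
&\partial_tm-\partial^2_{xx}(\sigma^2x^2m)-\partial_x(q^*m)=0, && m(0)=\mu,\\
&q^*=\frac{(P(t,\psi(t))-\gamma-\partial_xu)_+}{2\kappa}, && \psi(t)=\int_0^\infty q^*m\,dx .
\end{aligned}\right.
\end{equation}
We consider the two price functions of \cite{GLL2,CLT}, the constant elasticity (CES) one and the linear one:
\begin{align}
P(t,a)&=\Big(\frac{Ee^{\rho t}}{\delta+a}\Big)^{1/\eta},\label{CES}\\
P(t,a)&=P_{\rm sub}-\frac{e^{-\rho t}}{E}\,a.\label{LIN}
\end{align}
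Here $\rho>0$ is the growth rate of demand. We call $\psi$ \emph{single-peaked} if it is nondecreasing up to some time $t_*\ge0$ and nonincreasing afterwards.

The analysis of such games has concentrated on existence, uniqueness and computation; see \cite{CLT} for this model with nondegenerate diffusion, and \cite{BHP,CS,GB,GM} for related ones. The closest qualitative result is due to Graewe, Horst and Sircar \cite{GHS}. They solve in closed form a deterministic game with linear, time-independent demand, and find that aggregate production is nonincreasing on an infinite horizon. In resource economics, several mechanisms that can generate a peak are known, demand growth among them \cite{AKS,Hol}. Stark \cite{Sta} obtains single-peaked curves by summing prescribed field profiles, without prices or optimization. We know of no earlier condition on the distribution of reserves that characterizes single-peaked equilibrium production.

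Let $S(x)=\mu((x,\infty))$, and suppose that $\mu$ has finite mean. Our main result, Theorems \ref{suff} and \ref{nec}, is the following pair of equivalences for $\sigma=0$:
\begin{itemize}
\item with CES demand, $\psi$ is single-peaked for all admissible parameters if and only if $1/S$ is convex;
\item with linear demand, $\psi$ is single-peaked for all admissible parameters if and only if $1/S^2$ is convex.
\end{itemize}
Convexity is meant on the set $\{S>0\}$. Admissibility requires only positive parameters, $P(0,0)>\gamma$ and, in the CES case, $\rho<\eta\lambda$. The first condition is the one under which Myerson's optimal auction needs no ironing \cite{Mye}. It holds for all log-concave densities, including the one simulated in \cite{CLT}, and for Pareto laws. It holds for lognormal laws only up to an explicit dispersion. Without it there can be any number of peaks, even when the density of reserves is decreasing.

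For sufficiency, we follow the marginal producer, as in \cite{GHS}. With growing demand the resulting equations are no longer explicitly solvable. We show instead that production would increase forever after any critical point that is not a strict maximum. For necessity, we pass to a limit of inelastic demand and impatient producers, in which the fluctuations of $\psi$ reveal $S$.

Both conditions remain necessary for every $\sigma>0$ (Corollary \ref{necnoise}). Sufficiency is obtained with noise in a weaker form, and under one more assumption: production and its derivative converge to their deterministic counterparts as $\sigma\to0$ (Theorem \ref{noise}). This gives strict monotonicity on either side of a small window around the peak, until almost all reserves are gone. For $\sigma>0$ we do not exclude small oscillations inside that window or in the final tail.

\section{Assumptions and preliminary results}

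\begin{assumption}\label{ass} The following conditions hold throughout the paper.
\begin{enumerate}[label=\normalfont\textbf{(A.\arabic*)},align=left]
\item $\mu$ is a probability measure on $(0,\infty)$ with finite mean $\bar x$.
\item $P$ is given by \eqref{CES} or \eqref{LIN}. The constants appearing in $P$, as well as $\lambda,\gamma,\kappa$, are positive. Moreover $P_0:=P(0,0)>\gamma$ and $g<\lambda$, where $g:=\rho/\eta$ for \eqref{CES} and $g:=0$ for \eqref{LIN}.
\end{enumerate}
\end{assumption}

Parameters that satisfy (A.2) are called \emph{admissible}. Note that $P(t,0)=P_0e^{gt}$, and that $P$ is nondecreasing in $t$ and strictly decreasing in $a$. Let $\bar a(t)>0$ solve $2\kappa a=P(t,a)-\gamma$. It is nondecreasing in $t$. We set
\[
\tP=P-\gamma-\frac1\lambda\partial_tP,\qquad
\nu=\begin{cases}1&\text{for \eqref{CES}},\\2&\text{for \eqref{LIN}}.\end{cases}
\]

\begin{definition}
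Let $x^*\in(0,\infty]$ be the upper end of the support of $\mu$, and let $w=1/S$ on $[0,x^*)$. We say that $\mu$ is \emph{$\nu$-regular} if $w^\nu$ is convex on $[0,x^*)$.
\end{definition}

\begin{remark}
If $\mu$ has a smooth positive density $m_0$, then $w''$ has the sign of $(x-S/m_0)'$. Thus $1$-regularity is Myerson's condition that the virtual value $x-S/m_0$ be nondecreasing; see \cite{Ewe,SS} for this reformulation and for other powers of $S$. A $1$-regular law is $2$-regular. A $\nu$-regular law has no atom below $x^*$, but may have one at $x^*$.
\end{remark}

Let $X_0$ be independent of $B$, and put $Z_t=\exp(\sqrt2\sigma B_t-\sigma^2t)$. The solution of \eqref{state} is $X_t=Z_t(X_0-\int_0^tq_s/Z_s\,ds)$. We denote by $\mathcal A_\sigma$ the set of processes $q\ge0$, progressively measurable for the filtration of $(X_0,B)$, such that
\[
\int_0^\infty \frac{q_t}{Z_t}\,dt\le X_0\quad\text{a.s.},\qquad \|q\|^2:=\Ex\int_0^\infty e^{-\lambda t}q_t^2\,dt<\infty .
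\]
For $q\in\mathcal A_\sigma$, the process $X_t+\int_0^tq_s\,ds$ is a nonnegative local martingale. Hence
\begin{equation}\label{budget}
\Ex\Big[\int_0^\infty q_t\,dt\,\Big|\,X_0\Big]\le X_0 .
\end{equation}
An \emph{equilibrium} is a $q\in\mathcal A_\sigma$ that maximizes $J_p$ over $\mathcal A_\sigma$ for $p(t)=P(t,\Ex q_t)-\gamma$. To construct it, we use the potential structure of the game, as in \cite{BHP,CLT,GM}. With $\Phi(t,a)=\int_0^a(P(t,b)-\gamma)\,db$, define
\[
W(q)=\int_0^\infty e^{-\lambda t}\Phi(t,\Ex q_t)\,dt-\kappa\|q\|^2 .
\]

\begin{lemma}\label{exist}
For every $\sigma\ge0$ there is a unique equilibrium, namely the maximizer of $W$ on $\mathcal A_\sigma$. Almost everywhere,
\begin{equation}\label{bounds}
2\kappa q_t\le p(t),\qquad \psi(t)\le\bar a(t),\qquad 2\kappa\bar a(0)\le p(t)\le P_0e^{gt}.
\end{equation}
\end{lemma}

\begin{proof}
The set $\mathcal A_\sigma$ is convex, and closed for $\|\cdot\|$ by Fatou's lemma. We have $|P(t,a)|\le P_0e^{gt}+a/E$ and, by \eqref{budget},
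\[
\int_T^\infty e^{-(\lambda-g)t}\,\Ex q_t\,dt\le e^{-(\lambda-g)T}\bar x .
\]
It follows that $W$ is continuous on $\mathcal A_\sigma$, and that $W(q)\le P_0\bar x-\kappa\|q\|^2$. Being strictly concave, $W$ has a unique maximizer. It is characterized by
\[
\Ex\int_0^\infty e^{-\lambda t}(p(t)-2\kappa q_t)(\tilde q_t-q_t)\,dt\le0\qquad\text{for all }\tilde q\in\mathcal A_\sigma,
\]
with $p(t)=P(t,\Ex q_t)-\gamma$. This is also the optimality condition for $J_p$.

Replacing $q$ by $\min\{q,p_+/2\kappa\}$ preserves admissibility, and increases $J_p$ unless the two coincide. So $2\kappa q\le p_+$. If $p(t)\le0$, then $\psi(t)=0$ and $p(t)=P(t,0)-\gamma>0$, a contradiction. Thus $2\kappa\psi\le P(t,\psi)-\gamma$, which gives $\psi\le\bar a$ and $p\ge2\kappa\bar a$.
\end{proof}

From here to the end of Section \ref{sec:nec} we take $\sigma=0$. Define the discounted net price and the reserves associated with a rent $r>0$ by
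\[
\pi(t)=e^{-\lambda t}p(t),\qquad \cX(r)=\frac1{2\kappa}\int_0^\infty e^{\lambda t}(\pi(t)-r)_+\,dt .
\]
By \eqref{bounds}, $\cX$ is finite, continuous, strictly decreasing where positive, zero for large $r$, and unbounded as $r\to0$. So for each $x>0$ there is a unique $r(x)>0$ with $\cX(r(x))=x$. This is the initial Hotelling rent of a producer with reserves $x$.

\begin{lemma}\label{rent}
The equilibrium is
\begin{equation}\label{qformula}
q_t=\frac{e^{\lambda t}}{2\kappa}\big(\pi(t)-r(X_0)\big)_+ .
\end{equation}
Every $\tilde q\ge0$ of finite norm that satisfies \eqref{budget} obeys
\begin{equation}\label{lagr}
J_p(\tilde q)\le J_p(q)-\kappa\|\tilde q-q\|^2 .
\end{equation}
The functions $\pi$ and $\psi$ have continuous versions. There is $t_0\ge0$ such that $\pi$ is strictly increasing on $[0,t_0]$ and strictly decreasing on $[t_0,\infty)$. The set $\{\psi>0\}$ is an interval containing $t_0$, whose endpoints we denote by $T_0<T_1\le\infty$.
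\end{lemma}

\begin{proof}
Let $q$ be given by \eqref{qformula} and write $r=r(X_0)$. Pointwise,
\[
(p-re^{\lambda t})\tilde q-\kappa\tilde q^2\le(p-re^{\lambda t})q-\kappa q^2-\kappa(\tilde q-q)^2 .
\]
Multiplying by $e^{-\lambda t}$, integrating, and using $\int_0^\infty q_t\,dt=X_0$, we obtain \eqref{lagr}. Hence $q$ is the equilibrium.

Consequently $\psi(t)=e^{\lambda t}G(\pi(t))$, where $G(y)=\Ex(y-r(X_0))_+/2\kappa$. For a.e.\ $t$, therefore, $\pi(t)$ is the unique positive root $y$ of
\[
\gamma+e^{\lambda t}y=P(t,e^{\lambda t}G(y)).
\]
This root is continuous in $t$, and we take it as the version of $\pi$. For $y>0$ set
\[
\phi(t,y)=\begin{cases}\log P(t,e^{\lambda t}G(y))-\log(\gamma+e^{\lambda t}y)&\text{for \eqref{CES}},\\ P(t,e^{\lambda t}G(y))-\gamma-e^{\lambda t}y&\text{for \eqref{LIN}}.\end{cases}
\]
Then $\phi(t,y)$ has the sign of $\pi(t)-y$. In both cases $\phi$ is strictly concave in $t$. So each set $\{\pi>y\}$ is an interval and each level set of $\pi$ has at most two points. As $\pi$ is positive and tends to $0$, this gives $t_0$. Finally, $\{\psi>0\}=\{\pi>r_*\}$, where $r_*$ is the essential infimum of $r(X_0)$.
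\end{proof}

The producers active at time $t$ are those whose initial reserves exceed $\xi(t):=\cX(\pi(t))$. Let $\ell(t)$ be the length of the interval $\{\pi>\pi(t)\}$, which is the production period of the marginal producer, and put $\omega=1-e^{-\lambda\ell}$. The function $\ell$ is continuous, and
\begin{equation}\label{ell}
\ell(t)\ge\ell(s)+t-s\qquad\text{for }t_0\le s\le t .
\end{equation}
The next lemma extends equations (3.10) and (3.18) of \cite{GHS}. Below, $\tP$ and the derivatives of $P$ and $\tP$ are evaluated at $(t,\psi(t))$.

\begin{lemma}\label{ode}
Suppose that $\mu$ has no atom in $(0,x^*)$. Then $\pi,\psi,\xi$ are $\mathcal C^1$ on $\{\psi>0\}$. On this set the function $v=-e^{\lambda t}\pi'/(2\kappa\lambda)$ satisfies
\begin{gather}
\psi'=\lambda\big(\psi-S(\xi)v\big),\qquad 2\kappa\lambda v=\lambda\tP+|\partial_aP|\,\psi',\label{ode1}\\
\big(2\kappa+S(\xi)|\partial_aP|\big)\psi'=\lambda\big(2\kappa\psi-S(\xi)\tP\big).\label{ode2}
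\end{gather}
On $(t_0,T_1)$ we have $v>0$ and $\xi'=\omega v$. If $t_0>0$, then $\psi'>0$ on $(T_0,t_0]$.
\end{lemma}

\begin{proof}
For $y>r_*$, the derivative $G'(y)=S(\cX(y))/2\kappa$ is continuous, and $\partial_y\phi<0$. By the implicit function theorem, $\pi$ is $\mathcal C^1$ on $\{\psi>0\}$, and $\pi'$ has the sign of $\partial_t\phi(t,\pi(t))$. For $t>t_0$ we have $\phi(t_0,\pi(t))>0=\phi(t,\pi(t))$, so concavity gives $\pi'(t)<0$.

Differentiating $\psi=e^{\lambda t}G(\pi)$ and $e^{\lambda t}\pi=P(t,\psi)-\gamma$ gives \eqref{ode1}. Eliminating $v$ gives \eqref{ode2}. The derivative $\cX'(y)=-\frac1{2\kappa}\int_{\{\pi>y\}}e^{\lambda s}ds$ is continuous. For $t>t_0$ it equals $-e^{\lambda t}\omega(t)/(2\kappa\lambda)$ at $y=\pi(t)$, whence $\xi'=\omega v$. On $(T_0,t_0]$ we have $v\le0$, so $\psi'\ge\lambda\psi>0$.
\end{proof}

\section{Uniqueness of the peak}

Assume that $\mu$ is $\nu$-regular. Then $w$ is locally Lipschitz on $[0,x^*)$ and has a right derivative $w'$ at every point. On $\{\psi>0\}$ define
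\begin{equation}\label{Hdef}
H=2\kappa w(\xi)\psi-\tP=\frac1\lambda\big(2\kappa w(\xi)+|\partial_aP|\big)\psi',
\end{equation}
where the second equality is \eqref{ode2}. Thus $H$ and $\psi'$ have the same sign.

\begin{lemma}\label{Hlemma}
Almost everywhere on $[t_0,T_1)$,
\begin{equation}\label{Heq}
H'=c\,(\Gamma-1)+bH,\qquad \Gamma(t)=\omega(t)\,(w^\nu)'(\xi(t))\,N(t,\psi(t)).
\end{equation}
Here $b$ is locally bounded and $c$ is continuous and positive. The function $N(t,a)$, $a>0$, is positive, locally Lipschitz, and nondecreasing in both variables.
\end{lemma}

\begin{proof}
The function $H$ is locally Lipschitz. Writing $w,w'$ for their values at $\xi$, we have
\[
H'=2\kappa\psi w'\omega v+(2\kappa w-\partial_a\tP)\psi'-\partial_t\tP .
\]
By \eqref{ode1}, $v=w(\psi-\psi'/\lambda)$. By \eqref{Hdef}, $\psi'$ is a locally bounded multiple of $H$. Hence
\[
H'=2\kappa\,\omega\,\psi^2ww'-\partial_t\tP+b_1H
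\]
with $b_1$ locally bounded.

For \eqref{CES}, $\tP+\gamma=(1-g/\lambda)P$, and therefore $\partial_t\tP=g(\tP+\gamma)=g(2\kappa w\psi+\gamma-H)$. This gives \eqref{Heq} with
\[
c=g(2\kappa w\psi+\gamma),\qquad N(t,a)=\frac ag\cdot\frac{2\kappa w(\xi(t))a}{2\kappa w(\xi(t))a+\gamma}.
\]
For \eqref{LIN}, $\tP(t,a)=P_{\rm sub}-\gamma-(1+\rho/\lambda)e^{-\rho t}a/E$. This gives \eqref{Heq} with
\[
c=\partial_t\tP=\frac{\rho(\lambda+\rho)}{\lambda E}e^{-\rho t}\psi,\qquad N(t,a)=\frac{\kappa\lambda E}{\rho(\lambda+\rho)}e^{\rho t}a .
\]
The monotonicity of $N$ follows because $w(\xi(t))$ is nondecreasing on $[t_0,T_1)$.
\end{proof}

\begin{theorem}\label{suff}
Let $\sigma=0$, let Assumption \ref{ass} hold, and let $\mu$ be $\nu$-regular. Then there is $t_*\in[T_0,T_1)$ such that
\[
\psi'>0\ \text{ on }(T_0,t_*),\qquad \psi'<0\ \text{ on }(t_*,T_1).
\]
In particular, $\psi$ is single-peaked. If $t_0=0$, then $t_*>0$ if and only if $\psi'(0)>0$.
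\end{theorem}

\begin{proof}
If $s\in[t_0,T_1)$ is a zero of $H$, then \eqref{Heq} yields
\begin{equation}\label{voc}
H(t)=\int_s^t e^{\int_z^tb}\,c(z)\big(\Gamma(z)-1\big)\,dz,\qquad t\in[t_0,T_1).
\end{equation}
Note also that $\psi$ cannot increase on a whole interval $(s,T_1)$. Indeed, $\psi(T_1)=0$ if $T_1<\infty$, while $\int_0^\infty\psi=\bar x<\infty$.

\emph{Step 1.} We show that $\Gamma(s)<1$ at every zero $s\in(t_0,T_1)$ of $H$. Suppose that $\Gamma(s)\ge1$. By \eqref{ell}, there is $c_1>0$ such that $\omega(t)\ge\omega(s)(1+c_1(t-s))$ for $t$ slightly larger than $s$. Since $\psi'(s)=0$,
\[
N(t,\psi(t))\ge N(s,\psi(t))=N(s,\psi(s))\big(1+o(t-s)\big).
\]
By $\nu$-regularity, $(w^\nu)'(\xi(t))$ is nondecreasing. Thus $\Gamma>1$ immediately to the right of $s$, and there $H>0$ by \eqref{voc}.

Let $(s,s')\subset(s,T_1)$ be the maximal interval on which $H>0$. On it $\psi$ increases, so all three factors of $\Gamma$ are nondecreasing, and $\Gamma>1$ throughout. If $s'<T_1$, then \eqref{voc} gives $H(s')>0$, against maximality. Hence $\psi$ increases on $(s,T_1)$, which is impossible.

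\emph{Step 2.} The right derivative of a convex function is upper semicontinuous, and so is $\Gamma$. By Step 1, $\Gamma<1$ in a neighborhood of any zero $s\in(t_0,T_1)$ of $H$. By \eqref{voc}, $H$ is then positive just before $s$ and negative just after $s$. A continuous function all of whose zeros are of this type has at most one zero. If $H$ has no zero in $(t_0,T_1)$, it must be negative there. Together with the last assertion of Lemma \ref{ode}, this gives $t_*$.

Finally, let $t_0=0$. If $\psi'(0)\neq0$, its sign decides whether $t_*>0$. If $\psi'(0)=0$, we use $\Gamma(0+)=0$, which follows from $\omega(0)=0$. Then \eqref{voc} gives $H<0$ just after $0$, so $t_*=0$.
\end{proof}

\begin{remark}
The average current rent of the active producers is $\bar y=p-2\kappa w(\xi)\psi$, so $\lambda H=\partial_tP-\lambda\bar y$. Production therefore rises exactly as long as the price growth due to demand exceeds the interest on the average rent. An interior peak is the unique time at which the two are equal.

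The peak is interior when reserves are large. By \eqref{bounds}, $r(x)\to0$ as $x\to\infty$, uniformly in $\mu$. If $\mu$ is dilated by a factor tending to infinity, it follows that $\bar y(0)\to0$ and $\psi(0)\to\bar a(0)$. Since $\partial_tP(0,\bar a(0))>0$, eventually $\psi'(0)>0$.
\end{remark}

\section{Existence of multiple peaks}\label{sec:nec}

In this section $\mu$ satisfies only (A.1). The function $I(x)=\int_0^xS$ is a homeomorphism from $[0,x^*)$ onto $[0,\bar x)$. We put $V=w\circ I^{-1}$, which is nondecreasing and right-continuous.

\begin{lemma}\label{change}
If $\log V$ is convex, then $\mu$ is $1$-regular. If $V$ is convex, then $\mu$ is $2$-regular.
\end{lemma}

\begin{proof}
In either case $w=V\circ I$ is locally Lipschitz, and $I'=1/w$. Taking right derivatives, we find $w'=(\log V)'\circ I$ and $(w^2)'=2V'\circ I$.
\end{proof}

Fix $\gamma,\kappa,\delta>0$ and two further constants $a,s>0$. For $n\in\mathbb N$, take $\lambda=n^2$, $\rho=s/n$, and
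\begin{equation}\label{params}
\eta=1/n,\quad E=a+\delta\quad\text{in \eqref{CES}};\qquad P_{\rm sub}=n,\quad E=a/n\quad\text{in \eqref{LIN}}.
\end{equation}
These parameters are admissible for large $n$, with $g\le s$ and $P_0\le e^{Cn}$. The equilibrium production $\psi_n$ and net price $p_n$ are related, in the two cases respectively, by
\begin{equation}\label{demandn}
\frac{\delta+\psi_n(t)}{\delta+a}=\Big(\frac{e^{st}}{\gamma+p_n(t)}\Big)^{1/n},\qquad\quad \frac{\psi_n(t)}a=e^{st/n}\Big(1-\frac{\gamma+p_n(t)}n\Big).
\end{equation}

\begin{lemma}\label{limit}
If $0<at<\bar x$ and $V$ is continuous at $at$, then $p_n(t)\to2\kappa aV(at)$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\tau_n(x)=\sup\{t:\pi_n(t)>r_n(x)\}$ be the exhaustion time of a producer with reserves $x$, and let $F_n(t)=\Pb(\tau_n(X_0)>t)$. Fix $\varepsilon>0$. If $\tau_n(x)>t+\varepsilon$, then $r_n(x)\le P_0e^{-(\lambda-g)(t+\varepsilon)}$ by \eqref{bounds}. On $[0,t]$, the current rent of this producer is therefore at most
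\[
\varepsilon_n:=P_0e^{g(t+\varepsilon)-n^2\varepsilon},
\]
which tends to $0$ locally uniformly in $t$. By \eqref{qformula}, the producer extracts at rate at least $(p_n-\varepsilon_n)/2\kappa$ on $[0,t]$. No producer extracts faster than $p_n/2\kappa$. Hence
\begin{equation}\label{sandwich}
F_n(t+\varepsilon)\big(p_n(t)-\varepsilon_n\big)\le2\kappa\psi_n(t)\le F_n(t)\,p_n(t).
\end{equation}

Since $p_n>0$, \eqref{demandn} gives $\psi_n\le a+o(1)$ locally uniformly. For $T<\bar x/a$, it follows that
\[
\Ex\big[X_0\mathbf 1_{\{\tau_n(X_0)>T\}}\big]\ge\bar x-\int_0^T\psi_n\ge\bar x-aT-o(1).
\]
As $X_0$ is integrable, $\liminf F_n(T)>0$. By \eqref{sandwich}, the $p_n$ are uniformly bounded on compact subsets of $[0,\bar x/a)$. By \eqref{demandn}, $\psi_n\to a$ uniformly on these sets.

\emph{Step 2.} Along a subsequence, $y_n(t)=\frac1{2\kappa}\int_0^tp_n$ converges locally uniformly on $[0,\bar x/a)$ to a locally Lipschitz function $y$. Since $p_n\ge2\kappa\psi_n$, we have $y'\ge a$. The bounds on extraction rates in Step 1 show that, for large $n$,
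\[
\tau_n(x)>t\ \text{ if }x>y(t),\qquad \tau_n(x)\le t+\varepsilon\ \text{ if }x<y(t).
\]
Since $\varepsilon$ is arbitrary and $y$ is continuous, Fatou's lemma gives, for $t>0$,
\[
S(y(t))\le\liminf F_n(t)\le\limsup F_n(t)\le\mu([y(t),\infty)).
\]
The last quantity is positive for all $t<\bar x/a$, and $y$ is strictly increasing, so $y(t)<x^*$.

Let $n\to\infty$ and then $\varepsilon\to0$ in \eqref{sandwich}. We obtain $p_n(t)\to2\kappa a\,w(y(t))$ whenever $y(t)$ is not an atom of $\mu$, that is, for all but countably many $t$. By dominated convergence, $y'=a\,w(y)$ a.e., so $I(y(t))=at$. This identifies $y$ independently of the subsequence, and proves the lemma.
\end{proof}

\begin{theorem}\label{nec}
Let $\sigma=0$, and let $\mu$ satisfy (A.1) but not be $\nu$-regular. For any $\gamma,\kappa,\delta>0$, the remaining parameters can be chosen admissible so that
\[
\psi(t_2)<\min\{\psi(t_1),\psi(t_3)\}\qquad\text{for some }0<t_1<t_2<t_3 .
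\]
Consequently, a law satisfying (A.1) gives single-peaked production for all admissible parameters if and only if it is $\nu$-regular.
\end{theorem}

\begin{proof}
Let $z\in(0,\bar x)$ be a continuity point of $V$. By \eqref{demandn} and Lemma \ref{limit},
\begin{align}
n\log\frac{\delta+\psi_n(z/a)}{\delta+a}&\longrightarrow\frac sa z-\log\big(\gamma+2\kappa aV(z)\big)&&\text{for \eqref{CES}},\label{limCES}\\
n\Big(\frac{\psi_n(z/a)}a-1\Big)&\longrightarrow\frac saz-\gamma-2\kappa aV(z)&&\text{for \eqref{LIN}}.\label{limLIN}
\end{align}
Put $U=\log V$ in the first case and $U=V$ in the second. By Lemma \ref{change}, $U$ is not convex. So there are $z_1<z_2<z_3$ such that $U(z_2)$ lies strictly above the chord through $z_1$ and $z_3$. By right-continuity, we may take the $z_i$ to be continuity points in $(0,\bar x)$. As $U$ is nondecreasing, the chord has slope $s_0>0$. Thus $s_0z-U(z)$ is strictly smaller at $z_2$ than at $z_1$ and $z_3$.

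In the CES case take $s=s_0a$. Up to a constant, the limit in \eqref{limCES} is $s_0z-\log(V(z)+\gamma/(2\kappa a))$, which satisfies the same strict inequalities if $a$ is large. In the linear case take $a=1$ and $s=2\kappa s_0$. In both cases the claim holds with $t_i=z_i/a$ and $n$ large. The last assertion follows from Theorem \ref{suff}.
\end{proof}

\section{Noisy reserves}

We now write $q^\sigma,\psi^\sigma$ for the equilibrium with noise level $\sigma$. The symbols $t_0,t_*,T_1,\xi,v$ continue to refer to $\sigma=0$.

\begin{lemma}\label{L2}
If $4\sigma^2\le\lambda-g$, then
\[
\int_0^\infty e^{-\lambda t}|\psi^\sigma-\psi^0|^2dt\le\|q^\sigma-q^0\|^2\le\frac{P_0\,\bar x}{\kappa(\lambda-g)}\,\sigma^2 .
\]
\end{lemma}

\begin{proof}
The concavity of $\Phi$, together with \eqref{budget} and \eqref{lagr}, gives $W(q^\sigma)\le W(q^0)-\kappa\|q^\sigma-q^0\|^2$. On the other hand, $Zq^0$ belongs to $\mathcal A_\sigma$ and has mean $\psi^0$, since $q^0$ depends only on $X_0$. Hence
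\[
W(q^\sigma)\ge W(Zq^0)=W(q^0)-\kappa\int_0^\infty e^{-\lambda t}(e^{2\sigma^2t}-1)\,\Ex(q^0_t)^2\,dt .
\]
We conclude using $2\kappa q^0_t\le P_0e^{gt}$, $\int\psi^0=\bar x$, and $e^{-(\lambda-g)t}(e^{2\sigma^2t}-1)\le2\sigma^2/(\lambda-g)$.
\end{proof}

\begin{corollary}\label{necnoise}
Let $\sigma>0$, and let $\mu$ satisfy (A.1) but not be $\nu$-regular. Then there are admissible parameters for which $\psi^\sigma$ has no single-peaked version.
\end{corollary}

\begin{proof}
Take the parameters of Theorem \ref{nec}. By Lemma \ref{L2}, $\psi^{\sigma_j}\to\psi^0$ a.e.\ along some sequence $\sigma_j\downarrow0$. As $\psi^0$ is continuous, we may choose $t_1,t_2,t_3$ to be points of convergence, for any given versions of the $\psi^{\sigma_j}$. So some $\psi^{\sigma_j}$ has no single-peaked version. Now the rescaling $q_t\mapsto kq_{kt}$ maps the equilibrium for $(\sigma_j,\lambda,\rho,\kappa,E,\delta)$ to the one for $(\sqrt k\,\sigma_j,k\lambda,k\rho,\kappa/k,kE,k\delta)$, the other data being unchanged. Choose $k=\sigma^2/\sigma_j^2$.
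\end{proof}

To control the derivative of $\psi^\sigma$, we add a condition under which producers do not wait before extracting.
\begin{enumerate}[label=\textbf{(A.3)},align=left]
\item $\tP(t,a)>0$ for all $t\ge0$ and $0\le a\le\bar a(t)$.
\end{enumerate}
For \eqref{CES}, this amounts to $(1-g/\lambda)P(0,\bar a(0))>\gamma$. In the setting of Lemma \ref{ode}, equations \eqref{ode1} give
\[
v=\frac{\tP+|\partial_aP|\psi^0}{2\kappa+S(\xi)|\partial_aP|}.
\]
Under (A.3), therefore, $v>0$ on $\{\psi^0>0\}$ and $t_0=0$.

\begin{lemma}\label{noisyode}
Assume (A.3) and fix $T<\infty$. For all small $\sigma>0$, $\psi=\psi^\sigma$ has a version that is Lipschitz on $[0,T]$. Let $\tau$ be the exhaustion time and $M(t)=\Pb(\tau>t)$. Then, a.e.\ on $[0,T]$,
\begin{equation}\label{ode3}
\big(2\kappa+M|\partial_aP|\big)\psi'=\lambda\big(2\kappa\psi-M\tP\big)-e_\sigma,\qquad 0\le e_\sigma\le2P_0e^{\lambda T}\sigma^2 .
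\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be the equilibrium net price and $\pi=e^{-\lambda t}p$. Let $u(t,x)$ be the value of a producer who faces $p$ and starts from $x$ at time $t$. Put
\[
p^*(t)=\operatorname*{ess\,sup}_{s\ge t}e^{-\lambda(s-t)}p(s)\le P_0e^{gt}.
\]

\emph{Step 1: the value function.} As in Lemma \ref{exist}, there is a unique optimal control from $(t,x)$, and it satisfies $2\kappa q\le p$. The function $u(t,\cdot)$ is concave and nondecreasing, with $u(t,0)=0$. By \eqref{budget}, and because extraction is costly, $u(t,x)<xp^*(t)$ for $x>0$.

If $q$ is optimal from $(t,x)$, then $kq$ is admissible from $(t,kx)$ for every $k>0$. Thus $u(t,kx)\ge kA-k^2K$, with equality at $k=1$, where $A$ is the expected discounted net revenue of $q$ and
\[
K=\kappa\,\Ex\int_t^\infty e^{-\lambda(s-t)}q_s^2\,ds\le\tfrac12xp^*(t).
\]
Taking second differences at $k=1$, we find that $u(t,\cdot)$ is locally $\mathcal C^{1,1}$ for $x>0$, with
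\begin{equation}\label{ubounds}
0\le\partial_xu<p^*(t),\qquad 0\le-x\,\partial^2_{xx}u\le p^*(t).
\end{equation}

By dynamic programming, $u$ is continuous. On every compact rectangle in $\{x>0\}$, it is the value of the problem stopped at the exit time, with exit reward $u$. On such a rectangle the controls are bounded and the equation is uniformly parabolic. The $L^r$ theory \cite{LSU} and the It\^o--Krylov formula \cite[Section 2.10]{Kry} therefore identify $u$ with a $W^{1,2}_{r,\rm loc}$ solution of the first equation in \eqref{MFG}, for every finite $r$. Taking difference quotients in $x$, we see that $y=\partial_xu$ is also in $W^{1,2}_{r,\rm loc}$ and solves
\[
\partial_ty+\sigma^2x^2\partial^2_{xx}y+(2\sigma^2x-q^*)\partial_xy-\lambda y=0,\qquad q^*=(p-y)_+/2\kappa .
\]
The feedback $q^*$ is locally Lipschitz in $x>0$, and $\Ex e^{-\lambda t}u(t,X_t)\le P_0e^{-(\lambda-g)t}\bar x\to0$. By verification, the equilibrium is $q_t=q^*(t,X_t)\mathbf 1_{\{t<\tau\}}$.

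For $t<\tau$ set $R_t=e^{-\lambda t}y(t,X_t)$. The It\^o--Krylov formula and \eqref{ubounds} give
\begin{equation}\label{R}
dR_t=2\sigma^2\chi_t\,dt-\sqrt2\sigma\chi_t\,dB_t,\qquad \chi_t=-e^{-\lambda t}X_t\,\partial^2_{xx}u(t,X_t)\mathbf 1_{\{t<\tau\}}\in[0,P_0].
\end{equation}
We use \eqref{R} to extend $R$ to a continuous process that is constant after $\tau$.

\emph{Step 2: the rent at exhaustion.} Fix $s,h>0$ and $t\le s$, and let $q$ be optimal from $(t,x)$. Starting from $x+\varepsilon$, one may add to $q$ the control $\varepsilon Z_z/(hZ_t)$ for $z\in[s,s+h]$. Letting $\varepsilon\to0$, we get
\[
e^{-\lambda t}y(t,x)\ge\frac1h\,\Ex\int_s^{s+h}e^{-\lambda z}\big(p(z)-2\kappa q_z\big)\frac{Z_z}{Z_t}\,dz\ge\frac1h\int_s^{s+h}\pi(z)\,dz-C_{s,h}\sqrt x .
\]
The last inequality follows from the Cauchy--Schwarz inequality, since $q$ is locally bounded and $\Ex\int q\le x$. Evaluate at $x=X_t$ and let $t\uparrow\tau$. On $\{\tau<\infty\}$, this shows that $R_\tau\ge\pi(s)$ for a.e.\ $s>\tau$. Hence, both before and after exhaustion,
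\begin{equation}\label{qR}
2\kappa q_t=e^{\lambda t}(\pi(t)-R_t)_+\qquad\text{a.e.}
\end{equation}

\emph{Step 3: $\pi$ is decreasing.} Put
\[
G_t(y)=\frac1{2\kappa}\Ex(y-R_t)_+,\qquad f(t,G)=e^{-\lambda t}\big(P(t,e^{\lambda t}G)-\gamma\big).
\]
By \eqref{qR}, $\pi(t)$ is for a.e.\ $t$ the unique root of $y=f(t,G_t(y))$. We choose this continuous version of $\pi$, and the corresponding version of $\psi$.

Choose $T'>T$ with $P_0e^{-(\lambda-g)T'}<2\kappa\bar a(0)e^{-\lambda T}$. By \eqref{bounds}, $\pi(t)<\pi(T)$ for $t\ge T'$. For $t\le T'$, (A.3) gives
\[
\partial_tf\big(t,G_t(\pi(t))\big)=-\lambda e^{-\lambda t}\big(\tP+|\partial_aP|\psi\big)\le-c_2<0,
\]
with $c_2$ independent of $\sigma$. By Jensen's inequality and \eqref{R}, $G_{t+h}\ge G_t-P_0\sigma^2h/\kappa$. Since $f$ is decreasing and Lipschitz in $G$, we obtain
\[
f\big(t+h,G_{t+h}(\pi(t))\big)\le\pi(t)-(c_2-C\sigma^2)h+o(h)\qquad\text{as }h\downarrow0 .
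\]
If $C\sigma^2<c_2$, this implies $\pi(t+h)<\pi(t)$ for small $h>0$. So $\pi$ is strictly decreasing on $[0,T']$, and $p^*=p$ on $[0,T]$.

\emph{Step 4: the equation.} Let $t\le T$. By \eqref{ubounds}, $R_t<\pi(t)$ on $\{t<\tau\}$. By continuity and Step 2, $R_\tau=\pi(\tau)$ on $\{\tau\le T\}$. Therefore $(\pi(t)-R_t)_+=\pi(t\wedge\tau)-R_t$. Taking expectations in \eqref{qR}, we find that $\psi$ is continuous and of bounded variation, with
\[
d\big(2\kappa e^{-\lambda t}\psi\big)=M\,d\pi-2\sigma^2\,\Ex\chi_t\,dt .
\]
The chain rule gives $e^{\lambda t}d\pi=-\lambda\tP\,dt-|\partial_aP|\,d\psi$. Substituting, we obtain \eqref{ode3} as an identity of measures, with $e_\sigma=2\sigma^2e^{\lambda t}\Ex\chi_t$. In particular, $\psi$ is Lipschitz.
\end{proof}

\begin{theorem}\label{noise}
Let Assumption \ref{ass} and (A.3) hold, and let $\mu$ be $\nu$-regular. Then $\psi^\sigma\to\psi^0$ in $W^{1,\infty}(0,T)$ as $\sigma\to0$, for every $T<T_1$. Consequently, for each $\varepsilon>0$ there are $T\in(t_*,T_1)$ and $\sigma_0>0$ such that, for $\sigma<\sigma_0$,
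\begin{enumerate}[label=\normalfont(\roman*)]
\item $\psi^\sigma$ is strictly increasing on $[0,t_*-\varepsilon]$ and strictly decreasing on $[t_*+\varepsilon,T]$, whenever these intervals are nonempty;
\item $\int_T^\infty\psi^\sigma\,dt<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $T<T''<T_1$. By \eqref{ode3} and \eqref{bounds}, the $\psi^\sigma$ are uniformly Lipschitz on $[0,T'']$. By Lemma \ref{L2}, they converge uniformly to $\psi^0$, and their derivatives converge weakly$^*$ in $L^\infty$.

The functions $M^\sigma$ are nonincreasing, so every sequence $\sigma\to0$ has a subsequence along which they converge pointwise to some $M$. Passing to the limit in \eqref{ode3}, we get
\[
M\big(\lambda\tP+|\partial_aP|(\psi^0)'\big)=2\kappa\big(\lambda\psi^0-(\psi^0)'\big)\qquad\text{a.e.}
\]
By \eqref{ode1}, this reads $Mv=S(\xi)v$. As $v>0$, we have $M=S(\xi)$ a.e.\ on $[0,T'']$. The function $S(\xi)$ is continuous and equals $1=M^\sigma(0)$ at time $0$. By monotonicity, $M^\sigma\to S(\xi)$ uniformly on $[0,T]$. Comparing \eqref{ode3} with \eqref{ode2} now gives $(\psi^\sigma)'\to(\psi^0)'$ in $L^\infty(0,T)$.

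Choose $T\in(t_*,T_1)$ with $\int_0^T\psi^0>\bar x-\varepsilon$. Then (ii) holds for small $\sigma$, because $\int_0^\infty\psi^\sigma\le\bar x$. By Theorem \ref{suff} and $t_0=0$, the continuous function $(\psi^0)'$ is positive on $[0,t_*-\varepsilon]$ and negative on $[t_*+\varepsilon,T]$. This proves (i).
\end{proof}

\section{Examples}

\paragraph{The oil production model.} A log-concave density has a log-concave survival function \cite{Pre}, and is therefore $1$-regular. This covers the density
\[
m_0(x)\propto\big(e^{-0.0008(x-30)^2}-0.7\big)_+
\]
used in \cite{CLT}, which is concave where positive. The parameters used there are $\lambda=0.05$, $\gamma=10$, $\kappa=50$, $E=40$, $\rho=0.02$, $\eta=1.2$ and $\delta=0.1$. They are admissible, with $g/\lambda=1/3$. Since $P(0,0.05)>15$, we have $\bar a(0)>0.05$ and $P(0,\bar a(0))>15$, so (A.3) holds. Theorems \ref{suff} and \ref{noise} therefore apply to these data. Our threshold $\sigma_0$ is not explicit, and we make no claim about the particular value $\sigma=0.05$ of that simulation, which also has a finite horizon.

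\paragraph{Heavy tails.} The Pareto law $S(x)=\min\{1,(x/x_0)^{-\alpha}\}$ with $\alpha>1$ is $1$-regular. Next let $\log X_0$ be normal with standard deviation $\varsigma$. Let $z$ be the standardized value of $\log x$, and let $h$ be the hazard rate of the standard normal law. Then
\[
\frac d{dz}\log\big((w^\nu)'(x)\big)=(\nu+1)h(z)-z-\varsigma .
\]
So without noise, lognormal reserves give a single peak for all admissible parameters exactly when
\[
\varsigma\le\min_{z\in\mathbb R}\big((\nu+1)h(z)-z\big).
\]
Numerically, this bound is about $1.52$ for CES demand and about $1.86$ for linear demand.

\paragraph{Many peaks.} Fix $k\in\mathbb N$, and prescribe $U(z)=\log V(z)=z+\frac14\sin z$ on $[0,2\pi(k+1)]$. This defines $S=e^{-U(z)}$ at the point $x=\int_0^ze^U$. The corresponding density is $U'e^{-2U}$, which is decreasing because $U''<2(U')^2$. Complete it to a decreasing probability density with finite mean. In \eqref{limCES}, take $s=a$ with $a$ large. Up to a constant, the limit is then uniformly close to $-\frac14\sin z$. For large $n$, the deterministic CES equilibrium therefore has at least $k$ separate peaks.

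\end{document}
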